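\documentclass[twoside]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\begin{document}

\title{Asymptotic Collapse of the Simultaneous Predictive Classifier under Partition Exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large the test set may be before the simultaneous and marginal classifiers built from the Ewens sampling formula with parameter $\psi$ stop producing the same labels. Let each class supply $m$ training and $n$ test items. For $\psi>1$ and Poisson--Dirichlet$(\theta)$ classes, a large test set makes the simultaneous classifier collapse: it gives almost every item the same label. If the classes have separate species, this happens at $(\psi-1)\log n\sim\frac{\theta}{2}\log^2m$, with a Gaussian critical window. If two classes share their species, the classifiers agree asymptotically if and only if $n=o(m)$, and the collapse happens at $\log n\asymp(\log m)^{3/2}$, with a limit law given by Brownian areas. For separate species with power-law frequencies there is no collapse, and the classifiers agree however fast $n$ grows.

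\textbf{Key words}: Supervised classification; Partition exchangeability; Ewens sampling formula; Erd\H{o}s--Tur\'an law; Sharp threshold
\end{abstract}

\section{Background}

A marginal predictive classifier labels each test item on its own, while a simultaneous classifier labels the whole test set at once. For a fixed test set and a fixed finite alphabet, the two become equivalent as the training set grows \cite{ccks}, and this extends to stratified graphical models \cite{nyman}. When the species cannot be listed in advance, a natural assumption is Kingman's partition exchangeability \cite{kingman}. In this setting Corander, Cui and Koski \cite{cck} built both classifiers from the Ewens sampling formula \cite{ewens} and found that joint labeling can still matter with unlimited training data. Amiryousefi \cite{amir} argued that the ratio of the two predictive probabilities nevertheless tends to one, remarked that the same should happen when the test set grows, and concluded that one classifier can stand in for the other. Simulations with a modified score and a fixed test set point in the same direction \cite{akt}. We know of no earlier result that says how large the test set may be if the predicted labels are to agree.

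We answer this question for the classifiers of \cite{amir}, with $m$ training and $n$ test items per class. First take independent Poisson--Dirichlet$(\theta)$ classes with no species in common. For $\psi<1$ the labels agree asymptotically at every growth rate of $n$. For $\psi\geq1$ the marginal classifier fails with positive probability, in line with \cite{cck}. Our main finding is a different failure, which belongs to the simultaneous classifier. For $\psi>1$ it stops using a class when $n^{1-\psi}$ falls below the Ewens probability of the training partition of that class, and this continues until one class is left. Theorem \ref{structure} locates these thresholds up to constant factors, and Theorem \ref{window} gives the limit law of the error. We then take two classes with shared species, where the ratio in \cite{amir} does tend to one for every fixed test set and the marginal classifier converges to the Bayes rule. For $\psi>1$, agreement of the labels extends exactly to $n=o(m)$, and the collapse comes earlier (Theorem \ref{shared}). Finally, power-law frequencies on separate species remove both failures (Theorem \ref{power}).

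It is known that unlabeled data can degrade a misspecified generative classifier \cite{cozman}. The collapse studied here occurs even when $\theta=\psi$. It arises because the score rewards the emptying of a class by a power of $n$, while the penalty depends only on the training data. Section 2 sets up the classifiers and isolates these two effects, and Section 3 contains the theorems.

\section{Supervised predictive classifiers}

There are $k\geq2$ classes. Class $c$ has a discrete paintbox, that is, a probability vector $(p_{cl})_l$ on a countable set of species. Given the paintboxes, we draw $m$ training items and $n$ test items from each class, all independently. Put $N=m+n$. Let $m_{cl}$ be the number of training items of class $c$ and species $l$, let $n_l$ be the number of test items of species $l$, and let $t_l=n_l+\sum_cm_{cl}$. A species is \textit{seen} if it occurs in the training data.

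A labeling $S$ is any assignment of the $kn$ test items to the classes. It is \textit{pure} if test items of the same species always get the same label. Let $y_{cl}$ be $m_{cl}$ plus the number of test items of species $l$ that are labeled $c$. If $y_{cl}>0$, these items form a \textit{block} of class $c$. Write $\lambda_c$ for the multiset of block sizes in class $c$, and $\mu_c$ for the multiset of positive $m_{cl}$. Finally put
\[
N_c=\sum_ly_{cl}\geq m,\qquad u_c=N_c/N,\qquad\text{so that}\quad\sum_cu_c=k.
\]

\subsection{Predicted labels under partition exchangeability}

For a finite multiset $\lambda$ of positive integers, let $|\lambda|$ be its sum, $\rho_t(\lambda)$ the multiplicity of $t$, and $D(\lambda)=\prod_t\rho_t(\lambda)!$. Fix $\psi>0$ and put $\beta=\psi-1$. The Ewens sampling formula reads
\begin{equation}\label{esf}
p_\psi(\lambda)=\frac{g(|\lambda|)}{D(\lambda)}\prod_{y\in\lambda}\frac{\psi}{y},\qquad
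g(r)=\frac{r!}{\psi(\psi+1)\cdots(\psi+r-1)}\sim\Gamma(\psi)\,r^{-\beta}.
\end{equation}
The simultaneous score of \cite{amir} is
\begin{equation}\label{sim}
\mathcal{S}(S)=\prod_{c=1}^k\frac{p_\psi(\lambda_c)}{p_\psi(\mu_c)}.
\end{equation}
The marginal score is the product, over the test items, of the ratios obtained by adding one item at a time to the training data. Its two versions in \cite{amir} coincide. By (\ref{esf}), an item of species $l$ with label $c$ contributes $\frac{m+1}{m+\psi}s_c(l)$, where
\begin{equation}\label{marg}
s_c(l)=\begin{cases}
\dfrac{t}{t+1}\cdot\dfrac{\rho_t(\mu_c)}{\rho_{t+1}(\mu_c)+1}&\text{if }m_{cl}=t\geq1,\\[3mm]
\dfrac{\psi}{\rho_1(\mu_c)+1}&\text{if }m_{cl}=0.
\end{cases}
\end{equation}
The prior on labelings is uniform, so the two classifiers predict maximizers $\hat S$ and $\hat M$ of the simultaneous and marginal scores. Ties may be broken arbitrarily. We write $\err(S)$ for the fraction of test items that $S$ misclassifies, and $\Delta$ for the fraction on which $\hat S$ and $\hat M$ differ.

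Constants, including those implied by $\lesssim$ and $\asymp$, never depend on $m$, $n$ or the labeling, and $C$ may change from line to line. Limits are taken as $m\to\infty$ with $n=n(m)$, and ``with high probability'' means with probability tending to one.

\subsection{Major and minor blocks}

Given a labeling, choose a largest block of each observed species $l$ and call it \textit{major}. Its size $Y_l$ is at least $t_l/k$. The other blocks are \textit{minor}. Define
\begin{equation}\label{F}
F(S)=\prod_{c}\frac{u_c^{-\beta}}{D(\lambda_c)}\prod_{l:\,t_l>0}R_l,\qquad
R_l=\frac{t_l}{\psi}\prod_{c:\,y_{cl}>0}\frac{\psi}{y_{cl}}.
\end{equation}
Since $g(r)\asymp r^{-\beta}$ for $r\geq1$, the ratio $\mathcal{S}(S)/F(S)$ is within constant factors of a quantity that does not depend on $S$. Hence
\begin{equation}\label{nearmax}
F(\hat S)\gtrsim\max_SF(S).
\end{equation}
A species with one block has $R_l=1$, and a species with two blocks of sizes $y,y'$ has $R_l=\psi(1/y+1/y')$. In general, with $y$ running over the sizes of the minor blocks of $l$,
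\begin{equation}\label{R}
R_l=\Big(1+\sum_y\frac{y}{Y_l}\Big)\prod_y\frac{\psi}{y}\leq\prod_y\psi\Big(\frac1y+\frac1{Y_l}\Big)\leq\prod_y\frac{2\psi}{y}.
\end{equation}
The next lemma shows that creating minor blocks can gain at most a constant factor.

\begin{lemma}[Cost of minor blocks]\label{minor}
For every finite multiset $\nu$ of positive integers,
\[
\frac1{D(\nu)}\prod_{y\in\nu}\frac{2\psi}{\sqrt y}\lesssim(1+|\nu|)^{-1/4}.
\]
\end{lemma}
\begin{proof}
We have $1+|\nu|\leq\prod_{y\in\nu}2y$. So the left side times $(1+|\nu|)^{1/4}$ is at most $\prod_tb_t^{\rho_t(\nu)}/\rho_t(\nu)!$, where $b_t=2\psi(2/t)^{1/4}$. The factor with index $t$ is at most $1$ if $b_t\leq1$, and at most $e^{b_t}$ for the finitely many other $t$.
\end{proof}

\section{Limits of asymptotic equivalence}

\subsection{Samples from Poisson--Dirichlet paintboxes}

Fix $\theta>0$, which may or may not equal $\psi$. We use the following standard facts about a paintbox whose ranked frequencies have the Poisson--Dirichlet$(\theta)$ law \cite{abt,pitman}. The frequency of the species of a given item is Beta$(1,\theta)$. The partition $\mu$ of a sample of size $m$ has law $p_\theta$, its expected number of parts is $O(\log m)$, and $\rho_1(\mu)$ converges in law to Poisson$(\theta)$. We also use the Erd\H{o}s--Tur\'an law \cite{et} in its form for the product of the parts of an Ewens partition (see \cite{abt,zhao}):
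\begin{equation}\label{ET}
\frac{\sum_{y\in\mu}\log y-\frac\theta2\log^2m}{\sqrt{\frac\theta3\log^3m}}\longrightarrow\mathcal{N}(0,1)\quad\text{in law}.
\end{equation}

By the first fact, exactly $i$ out of $r$ further items share the species of a given item with probability $\theta\,r!\,\Gamma(r-i+\theta)/\{(r-i)!\,\Gamma(r+1+\theta)\}$. This is $O(1/(r+1))$ for $i\leq r/2$. Thus, for all integers $j,r\geq0$,
\begin{equation}\label{rare}
\PP(\text{fewer than $j$ of $r$ further items share the species of a given item})\lesssim\frac{j}{r+1}.
\end{equation}

\begin{lemma}[Regular samples]\label{regular}
Suppose that the ranked frequencies of each class are Poisson--Dirichlet$(\theta)$. The classes may share species. For every $\varepsilon>0$ and every integer $J\geq1$ there are $C$, $m_0$ and $\eta\in(0,1)$ such that, for all $m,n\geq1$, the following hold with probability at least $1-\varepsilon$.
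\begin{enumerate}
\item[(a)] For every $c$ we have $D(\mu_c)\leq C$, and $D(\lambda_c)\leq C$ in every pure labeling.
\item[(b)] Every seen species has $t_l\geq\eta N/m$.
\item[(c)] If $m\geq m_0$, then for each $c$ there are $J$ species with $m_{cl}\geq\eta m$ and $t_l\geq\eta N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Every block size in question is one of the counts $m_{cl}$ or $m_{cl}+n_l$. Since $r!\leq2^{r(r-1)/2}$, it suffices to show that the number of pairs of equal positive counts belonging to different species is bounded in probability, uniformly in $m$ and $n$.

Condition on the paintboxes and put $p^*=\max_{c,l}p_{cl}<1$. Let $X,X'$ be counts of different species, with means $a,a'$. Then $X-X'$ is a sum of independent terms in $\{-1,0,1\}$, one for each item. A term that equals $1$ with probability $p\leq p^*$ has no atom larger than $1-p(1-p^*)$. The Kolmogorov--Rogozin inequality \cite{rogozin} says that a sum of independent integer variables with largest atoms $q_i$ has no atom larger than $C\{\sum_i(1-q_i)\}^{-1/2}$. Hence $\PP(X=X')\lesssim\{a(1-p^*)\}^{-1/2}$. Also $\PP(X\geq1)\leq a$, and both bounds have analogues with $a'$. Taking a geometric mean,
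\[
\PP(X=X'\geq1)\lesssim(1-p^*)^{-1/2}\phi(a)\phi(a'),\qquad\phi(a)=\min(a^{1/2},a^{-1/4}).
\]
The function $\phi$ is subadditive, because $\phi(a)/a$ decreases. So the conditional expected number of equal pairs is at most a constant times
\[
(1-p^*)^{-1/2}\Big(\sum_{c,l}\{\phi(mp_{cl})+\phi(np_{cl})\}\Big)^2.
\]
Now $\EE\sum_l\phi(rp_{cl})=\theta\int_0^1\phi(rp)\,p^{-1}(1-p)^{\theta-1}dp$ is bounded in $r$, since $\phi\leq1$ and $\int_0^\infty\phi(a)\,da/a<\infty$. Two applications of Markov's inequality prove (a).

(b) Apply (\ref{rare}) to each training item, with $r=N-1$ and $j=\lfloor\eta N/m\rfloor$. The probability of failure is $O(km\cdot j/N)=O(\eta)$.

(c) The $J$th largest frequency of each class exceeds $2\eta$ with probability close to one if $\eta$ is small. Chebyshev's inequality then gives the claim for large $m_0$.
\end{proof}

Note that (a) also bounds the number of species with $0<m_{cl}<\psi$. We will use this without further comment.

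\subsection{Classes with separate species}

In this subsection the $k$ paintboxes are independent Poisson--Dirichlet$(\theta)$ and no two have a species in common. This is the model of independent Dirichlet processes with a diffuse base measure. Every seen species reveals its class, so the classification problem itself is easy. The behavior of $\hat S$ is governed by the numbers
\[
\kappa_c=N^{\psi-1}p_\psi(\mu_c),
\]
which depend on the test data only through their size.

\begin{theorem}[Structure of the simultaneous labeling]\label{structure}
For every $\varepsilon>0$ there is a constant $C$ such that, for all $m,n\geq1$, with probability at least $1-\varepsilon$ there is a proper subset $Z$ of the classes, empty if $\psi\leq1$, with the following properties.
\begin{enumerate}
\item[(i)] The labeling $\hat S$ assigns at most $Cm$ test items to each class in $Z$.
\item[(ii)] It misclassifies at most $C(1+n/m)$ of the test items whose true class is outside $Z$.
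\item[(iii)] For every proper subset $Z'$ of the classes, $\prod_{c\in Z'}\kappa_c\leq C\prod_{c\in Z}\kappa_c$.
\end{enumerate}
\end{theorem}
\begin{proof}
Work on the event of Lemma \ref{regular}, with $\varepsilon/2$ in place of $\varepsilon$ and with $J\geq2\beta$. There
\begin{equation}\label{kappa}
\kappa_c\asymp\Big(\frac Nm\Big)^{\beta}\prod_{y\in\mu_c}\frac\psi y.
\end{equation}

\textit{Lower bound.} Given $Z'$, send all test items of the classes in $Z'$ to one class outside $Z'$, and label the rest correctly. This labeling is pure. It has $u_c=m/N$ for $c\in Z'$ and $1\leq u_c\leq k$ otherwise. A seen species of a class $c\in Z'$ has $R_l\geq\min(1,\psi/m_{cl})$, and all other species have $R_l=1$. So (\ref{nearmax}), (\ref{kappa}) and Lemma \ref{regular}(a) give
\begin{equation}\label{lower}
F(\hat S)\gtrsim\max_{Z'}\prod_{c\in Z'}\kappa_c.
\end{equation}

\textit{Upper bound.} Let $\nu_c$ be the multiset of sizes of the minor blocks that $\hat S$ has in class $c$. By (\ref{R}), $F(\hat S)\leq\prod_cQ_c$, where
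\[
Q_c=\frac{u_c^{-\beta}}{D(\nu_c)}\prod_{l\text{ minor in }c}\psi\Big(\frac1{y_{cl}}+\frac1{Y_l}\Big).
\]
Put $\delta=\eta/k$. Let $Z=\{c:u_c<\delta/m\}$ if $\beta>0$, and $Z=\emptyset$ otherwise. This is a proper subset because $\sum_cu_c=k$.

Let $c\notin Z$. We claim that $u_c^{-\beta}\prod_{y\in\nu_c}y^{-1/2}\lesssim1$. If $\beta\leq0$, or $u_c\geq\delta$, or $m<m_0$, then $u_c^{-\beta}$ is itself bounded. In the remaining case, the $J$ species of Lemma \ref{regular}(c) satisfy
\[
\eta m\leq y_{cl}\leq N_c<\eta N/k\leq Y_l,
\]
so their blocks in class $c$ are minor. The expression is then at most $(m/\delta)^\beta(\eta m)^{-J/2}\lesssim1$. The claim and Lemma \ref{minor} give
\[
Q_c\lesssim(1+|\nu_c|)^{-1/4},\qquad c\notin Z.
\]

Let $c\in Z$. By Lemma \ref{regular}(b), every seen species of class $c$ has $Y_l\geq\delta N/m>N_c$. Its block in class $c$ is therefore minor, and the sum of $y_{cl}/Y_l$ over these species is at most $1$. As $y_{cl}\geq m_{cl}$, they contribute at most $e\prod_{y\in\mu_c}\psi/y$ to $Q_c$. The other minor blocks, together with $1/D(\nu_c)$, contribute a bounded factor by Lemma \ref{minor}. By (\ref{kappa}),
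\[
Q_c\lesssim\kappa_c\,(m/N_c)^\beta,\qquad c\in Z.
\]

\textit{Comparison.} Combining these estimates with (\ref{lower}),
\[
\max_{Z'}\prod_{c\in Z'}\kappa_c\lesssim\prod_{c\in Z}\kappa_c\cdot\prod_{c\in Z}\Big(\frac m{N_c}\Big)^\beta\cdot\prod_{c\notin Z}(1+|\nu_c|)^{-1/4}.
\]
Every factor in the last two products is at most $1$, which proves (iii). Taking $Z'=Z$ shows that each of these factors is bounded below. This proves (i), and shows that $|\nu_c|\leq C_1$ for $c\notin Z$, with $C_1$ a constant.

A class in $Z$ holds fewer than $N/m$ items, so all minor blocks together hold $O(1+n/m)$ items. If $c\notin Z$ and $m_{cl}>C_1$, then the major block of $l$ lies in class $c$, and all misclassified items of $l$ lie in minor blocks. It remains to count the test items whose species has training count at most $C_1$. Their expected number is $O(n/m)$ by (\ref{rare}). Markov's inequality, at the cost of a further $\varepsilon/2$, proves (ii).
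\end{proof}

Thus for $\psi>1$, class $c$ is abandoned when $N$ passes $p_\psi(\mu_c)^{-1/(\psi-1)}$, up to a constant factor, unless it is the last class in use. The theorem also applies with $m$ fixed. In that case every $\kappa_c$ tends to infinity with $n$, and all but $O_P(1)$ test items receive the same label. For growing $m$ we obtain the limit laws of both errors.

\begin{theorem}[Limiting errors and the critical window]\label{window}
Let $m,n\to\infty$.
\begin{enumerate}
\item[(a)] Let $U$ be the number of classes with $\rho_1(\mu_c)\leq\psi-1$. Then $U$ converges in law to $\mathrm{Bin}(k,q)$, where $q=\PP(\mathrm{Poisson}(\theta)\leq\psi-1)$. Up to $o_P(1)$, the error $\err(\hat M)$ equals $0$ if $U=0$, equals $1-1/k$ if $U=1$, and equals $1$ if $U\geq2$.
\item[(b)] If $\psi\leq1$, then $\err(\hat S)\to0$ in probability.
\item[(c)] Suppose that $\psi>1$ and
\[
\frac{(\psi-1)\log n-\frac\theta2\log^2m}{\sqrt{\frac\theta3\log^3m}}\longrightarrow x\in[-\infty,\infty].
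\]
Then, with $\Phi$ the standard normal distribution function,
\[
\err(\hat S)\longrightarrow\frac1k\min\{\mathrm{Bin}(k,\Phi(x)),\,k-1\}\quad\text{in law}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The limit of $U$ follows from the Poisson limit of $\rho_1$. Condition on the paintboxes, whose positive frequencies are almost surely distinct, and fix a species $l$ of class $c$. Since $\sup_{l'}|m_{cl'}/m-p_{cl'}|\to0$, with high probability no other count in class $c$ is within $1$ of $m_{cl}$. Then
\begin{equation}\label{isolated}
s_c(l)=\frac{m_{cl}}{m_{cl}+1},
\end{equation}
which tends to $1$ from below. For $c'\neq c$, formula (\ref{marg}) gives $s_{c'}(l)\geq1$ if $c'$ is counted by $U$, and $s_{c'}(l)\leq\psi/(\lfloor\psi\rfloor+1)<1$ otherwise. So, with high probability, $l$ is misclassified exactly when some class other than $c$ is counted by $U$. Finitely many species carry all but an arbitrarily small part of the mass, and (a) follows.

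(b) This is Theorem \ref{structure}(ii) with $Z=\emptyset$.

(c) By (\ref{esf}) and Lemma \ref{regular}(a),
\[
\log\kappa_c=\beta\log n-\sum_{y\in\mu_c}\log y+O_P(\log m).
\]
By (\ref{ET}), the variables $\log\kappa_c/(\frac\theta3\log^3m)^{1/2}$ converge jointly to $x-G_c$, with $G_c$ independent standard normals. If $x=-\infty$, property (iii) forces $Z=\emptyset$ with high probability, and if $x=\infty$ it forces $|Z|=k-1$. If $x$ is finite, then $\sum_{c\in Z'}(x-G_c)$ almost surely has a unique maximizer among proper subsets, of size $\min(\#\{c:G_c<x\},k-1)$. By (iii), this is the limit law of $|Z|$. Whenever $x>-\infty$ we have $m=o(n)$. So in all cases (i) and (ii) give $\err(\hat S)=|Z|/k+o(1)$. These statements hold outside an event of probability $\varepsilon$, and $\varepsilon$ is arbitrary.
\end{proof}

Note that $q=0$ exactly when $\psi<1$. So $\Delta\to0$ for every sequence $n\to\infty$ if and only if $\psi<1$. For $\psi>1$, the marginal classifier is asymptotically perfect on the event $U=0$, which has limiting probability $(1-q)^k>0$. On that event $\Delta$ tends to $0$ below the critical window and to $1-1/k$ above it. In particular, the equivalence under growing test data suggested in \cite{amir} does not hold for the predicted labels.

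\subsection{Classes with shared species}

With separate species, the ratio of the two scores need not tend to one even for a fixed test set. Two items of different species that are absent from class $c$, both labeled $c$, give the ratio $(\rho_1(\mu_c)+1)/(\rho_1(\mu_c)+2)+o(1)$. We now turn to a model without this obstacle. Let $k=2$, let both classes use the species $1,2,\ldots$, and let
\[
p_{cl}=V_{cl}\prod_{j<l}(1-V_{cj}),
\]
with independent Beta$(1,\theta)$ variables $V_{cl}$. These are independent Poisson--Dirichlet$(\theta)$ frequencies in size-biased order \cite{pitman}. Almost surely all $p_{cl}$ are positive and distinct. The count of a fixed species therefore grows in both classes and moves away from all other counts. For a fixed test set and any labeling, both scores, and hence their ratio, tend to one.

Write $\bar c$ for the class other than $c$, and $a_+=\max(a,0)$. Put
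\[
w_{cl}=\log\max(1,m_{cl}/\psi),\qquad H_c=\sum_l(w_{cl}-w_{\bar cl})_+,\qquad\xi_l=\log(p_{1l}/p_{2l}).
\]
The quantity $H_c$ will be the cost of abandoning class $c$. For a standard Brownian motion $B$, let $A_\pm=\int_0^1(\pm B(s))_+\,ds$. These areas are almost surely positive. They have no atoms, because given the bridge $B(s)-sB(1)$ they are strictly monotone in $B(1)$ wherever they are positive.

\begin{lemma}[Cost of abandoning a class]\label{area}
For either sign, $j^{-1}\sum_{l\leq j}(\pm\xi_l)_+\to\infty$ almost surely. Moreover,
\[
(\log m)^{-3/2}(H_1,H_2)\longrightarrow\sqrt{2\theta}\,(A_+,A_-)\quad\text{in law}.
\]
\end{lemma}
\begin{proof}
The variables $-\log(1-V_{cl})$ are exponential with mean $1/\theta$, and $\log V_{cl}=O(\log l)$ almost surely by the Borel--Cantelli lemma. Up to $O(\log l)$, then, $\xi_l$ is a centered random walk with step variance $2/\theta^2$ and exponential tails. By the Koml\'os--Major--Tusn\'ady theorem \cite{kmt}, such a walk can be coupled with a Brownian motion of the same variance with almost sure error $O(\log l)$. The oscillation of $B$ on $[l-1,l]$ is also $O(\log l)$. So almost surely
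\begin{equation}\label{kmt}
\sum_{l\leq j}(\pm\xi_l)_+=\frac{\sqrt2}{\theta}\int_0^j(\pm B(s))_+\,ds+O(j\log j).
\end{equation}
By the reflection principle and the strong Markov property, with probability $1-O(j^{-0.1})$ the process $\pm B$ reaches $j^{0.4}$ before time $j/2$ and then stays above half that level for a time $j^{0.7}$. In that case the integral is at least $j^{1.1}/2$. The Borel--Cantelli lemma along powers of two, and the monotonicity of the integral, prove the first claim.

For the second, put $L=\log m$ and $j_\pm=\lfloor\theta(L\pm L^{0.6})\rfloor$. By the law of the iterated logarithm, both $\log p_{cl}$ and $\log\sum_{i>l}p_{ci}$ equal $-l/\theta+O(l^{0.55})$ almost surely. Thus for large $m$,
\[
\min_{l\leq j_-}mp_{cl}\geq e^{L^{0.6}/2},\qquad m\sum_{l>j_-}p_{cl}\leq e^{2L^{0.6}},\qquad m\sum_{l>j_+}p_{cl}\leq e^{-L^{0.6}/2}.
\]
By the inequalities of Chebyshev and Markov, with high probability $m_{cl}/(mp_{cl})\in[\frac12,2]$ for all $l\leq j_-$, while $w_{cl}=O(L^{0.6})$ for $j_-<l\leq j_+$ and $w_{cl}=0$ for $l>j_+$. Hence $H_1$ and $H_2$ are within $O(L^{1.2})$ of the two sums in (\ref{kmt}) with $j=j_-$. Brownian scaling completes the proof.
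\end{proof}

\begin{theorem}[Range of equivalence and collapse for shared species]\label{shared}
Let $\psi>1$ and $m,n\to\infty$.
\begin{enumerate}
\item[(a)] The labeling $\hat M$ agrees with the Bayes rule $l\mapsto\arg\max_cp_{cl}$ on a fraction $1-o_P(1)$ of the test items. Furthermore, $\Delta\to0$ in probability if and only if $n/m\to0$.
\item[(b)] Suppose that $n\geq m^2$ and $(\psi-1)\log n/(\log m)^{3/2}\to x\in[0,\infty]$. Let $n_{\min}$ be the number of test items that receive the less used label of $\hat S$. For every $\varepsilon>0$ there is $C$ such that, for large $m$, with probability at least $1-\varepsilon$ either $n_{\min}\leq Cm$ or $n_{\min}\geq n/C$. The probability of collapse satisfies
\[
\PP\big(n_{\min}\leq\sqrt{mn}\,\big)\longrightarrow\PP\big(\sqrt{2\theta}\min(A_+,A_-)<x\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with (b), on the event of Lemma \ref{regular}. Put $H=\min(H_1,H_2)$ and $H_0=\sum_l\min(w_{1l},w_{2l})$, so that $\sum_lw_{cl}=H_0+H_c$.

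If no test item of species $l$ is labeled $c$, then $R_l\geq e^{-w_{cl}}$. Apply this to three pure labelings: the one that sends each species to the class with the larger $w_{cl}$, and the two constant labelings. By (\ref{nearmax}),
\begin{equation}\label{lower2}
\log F(\hat S)\geq-H_0+\{\beta\log(N/m)-H\}_+-C.
\end{equation}

For an upper bound, let $c(l)$ be the class that does not hold the major block of $l$ in $\hat S$. If $m_{c(l)l}\geq1$, then
\[
R_l\leq\frac{\psi}{m_{c(l)l}}\Big(1+\frac{2m_{c(l)l}}{t_l}\Big).
\]
The product of the parentheses is bounded, since Lemma \ref{regular}(b) gives $\sum_{c,l}m_{cl}/t_l\leq2m^2/(\eta N)\leq2/\eta$. The species with $m_{c(l)l}=0$, together with the factors $1/D(\lambda_c)$, contribute a bounded factor by (\ref{R}) and Lemma \ref{minor}. From now on let $c$ be the smaller class of $\hat S$, so that $u_{\bar c}\geq1$. We have shown that
\[
\log F(\hat S)\leq\beta\log(1/u_c)-\sum_lw_{c(l)l}+C.
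\]
Every species with $t_l>2N_c$ has $c(l)=c$. Comparing with (\ref{lower2}),
\begin{equation}\label{key}
\sum_{l:\,t_l>2N_c}(w_{cl}-w_{\bar cl})_++\{\beta\log(N/m)-H\}_+\leq\beta\log(1/u_c)+C.
\end{equation}

\textit{Case 1: $u_c<\eta/(2m)$.} By Lemma \ref{regular}(b), the sum in (\ref{key}) includes every seen species and equals $H_c\geq H$. Therefore $\max\{H,\beta\log(N/m)\}\leq\beta\log(N/N_c)+C$. This gives $N_c\leq Cm$ and $H\leq\beta\log n+C$.

\textit{Case 2: $u_c\geq\eta/(2m)$.} Now (\ref{key}) gives $H\geq\beta\log n-O(\log m)$. We show that $u_c$ is bounded below. As $\log p_{il}\sim-l/\theta$ almost surely, there is $\eta'>0$ such that, with probability at least $1-\varepsilon$, we have $p_{il}\geq\eta'e^{-2l/\theta}$ for both classes $i$ and all $l$. Put $j=\lfloor\frac\theta4\log(1/u_c)\rfloor$. Then
\[
p_{il}\geq\eta'\sqrt{u_c}\gtrsim m^{-1/2}\qquad\text{for }l\leq j.
\]
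By Chernoff's bound, with high probability all pairs $(i,l)$ with $p_{il}\geq m^{-2/3}$ satisfy $m_{il}/(mp_{il})\in[\frac12,2]$ and $t_l\geq Np_{il}/2$. So either $\sqrt{u_c}\geq\eta'/4$, and we are done, or all $l\leq j$ have $t_l>2N_c$. In the latter case (\ref{key}) yields
\[
\sum_{l\leq j}\Big(\log\frac{p_{cl}}{p_{\bar cl}}\Big)_+\leq j\log4+\beta\log(1/u_c)+C\leq C'(j+1).
\]
By Lemma \ref{area}, this bounds $j$ by an almost surely finite variable that depends only on the paintboxes. Hence $u_c\geq1/C$ outside a further event of probability $\varepsilon$.

Since $n_{\min}=N_c-m$ and $\varepsilon$ is arbitrary, the dichotomy follows. For large $m$ we have $n_{\min}\leq\sqrt{mn}$ in Case 1 and $n_{\min}>\sqrt{mn}$ in Case 2. The two inequalities for $H$, Lemma \ref{area} and the absence of atoms give the limit in (b).

We turn to (a), and condition on the paintboxes. For each fixed species, (\ref{isolated}) holds in both classes with high probability. So $\hat M$ chooses the class with the larger count, which proves the first assertion.

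Suppose that $n=o(m)$. Uniformly over labelings, $N_c/m\to1$ and $\sup_l|y_{cl}/m-p_{cl}|\to0$ in probability. With high probability, the blocks of a fixed species $l$ thus have sizes that are unique in their classes in every labeling. Moving one test item of $l$ from $\bar c$ to $c$ multiplies $\mathcal{S}$ by
\[
\frac{N_c+1}{N_c+\psi}\cdot\frac{N_{\bar c}+\psi-1}{N_{\bar c}}\cdot\frac{y_{cl}}{y_{cl}+1}\cdot\frac{y_{\bar cl}}{y_{\bar cl}-1}
=1+\frac1m\Big(\frac1{p_{\bar cl}}-\frac1{p_{cl}}+o_P(1)\Big).
\]
So with high probability $\hat S$ gives every item of $l$ its Bayes label, and $\Delta\to0$.

Conversely, suppose that $n/m\not\to0$. Pass to a subsequence along which $n/N\to\omega\in(0,1]$ and either $\log n\geq\log^2m$ throughout or $\log n<\log^2m$ throughout. In the first case, (b) shows that $\hat S$ gives one label to all but $o_P(n)$ items. The Bayes rule gives each label to a positive fraction, so $\Delta\not\to0$.

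In the second case the number $K$ of observed species is $O_P(\log N)=o_P(m)$. Fix a small $\tau>0$. With positive probability $p_{11}>p_{21}$, $p_{22}>p_{12}$, and all four of these frequencies are within $\tau$ of $1/2$. Condition on such paintboxes. We show that then $\Delta>\tau$ with high probability.

Suppose that $\Delta\leq\tau$. Then $\hat S$ has $u_1,u_2=1+O(\tau)$, and it gives label $2$ to $n(1+O(\tau))$ test items of species $2$. Relabel this species so that exactly $i$ of its test items have label $2$. We can choose $0\leq i\leq2K$ so that neither of its blocks has the size of another block in the same class. Then neither $D(\lambda_c)$ increases. Since $m_{22}>m_{12}$, the product of the two block sizes was at least $m_{12}(t_2-m_{12})$, and it is now at most $(m_{22}+2K)(t_2-m_{12})$. It has therefore grown by a factor of at most $1+O(\tau)$. The new values of $u_1,u_2$ are $1\pm\omega+O(\tau)$. By (\ref{esf}), the score has been multiplied by at least
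\[
(1-O(\tau))\,\{1-\omega^2+O(\tau)\}^{-\beta}.
\]
This exceeds $1$ for small $\tau$, contrary to the maximality of $\hat S$.
\end{proof}

\subsection{Classes with power-law frequencies}

An abandoned class is left with small blocks, made of its training items. In a Poisson--Dirichlet sample few other blocks have the same sizes, so the cost of these blocks does not grow with $n$. Under a power law each of them costs a power of $n$, and this prevents the collapse.

\begin{theorem}[Equivalence for test sets of every size]\label{power}
Suppose that the classes have no species in common, and that the $j$th largest frequency of class $c$ is $a_cj^{-1/\alpha}(1+O(j^{-\gamma}))$, where $a_c>0$ and $\alpha,\gamma\in(0,1)$. Then for every $\psi>0$ and every sequence $n=n(m)\geq1$, the quantities $\err(\hat S)$, $\err(\hat M)$ and $\Delta$ tend to $0$ in probability.
\end{theorem}
\begin{proof}
Choose $\delta>0$ with $2\delta<\alpha\gamma$ and $(k|\beta|+4)\delta\leq\alpha/2$.

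\textit{Step 1. With high probability, for every integer $1\leq y\leq N^\delta$ each class has at least $N^{\alpha/2}$ species with $t_l=y$.} Class $c$ has $(a_c/v)^\alpha+O(v^{-\alpha(1-\gamma)})$ frequencies that are at least $v$. So the number of its species with $y\leq Np_{cl}<y+1$ is $\gtrsim N^\alpha y^{-2}$. In a sample of Poisson$(N)$ size, these species independently occur exactly $y$ times, each with probability $\gtrsim y^{-1/2}$. The expected number that do so is $\gtrsim N^{\alpha-3\delta}$, which exceeds $2N^{\alpha/2}$ for large $N$. By Chernoff's bound, the number is below $N^{\alpha/2}$ with probability at most $\exp(-N^{\alpha/2}/4)$. Conditioning on the sample size being $N$ costs a factor $O(\sqrt N)$, and a union bound finishes the step.

\textit{Step 2. For large $N$, every block of $\hat S$, of size $y$ in class $c$, satisfies $y\rho_y(\lambda_c)\geq N^\delta$.} We may assume that $y\leq N^\delta$. The species of class $c$ with $t_l=y$ have blocks of size at most $y$. By Step 1 and the pigeonhole principle, one of them has a block whose size occurs at least $N^{\alpha/2}/(ky)$ times in the class of that block. Give all test items of this species the label $c$. Apart from the factors $g$, removing its old blocks multiplies $\mathcal{S}$ by $\gtrsim N^{\alpha/2}/y$, and inserting the new block multiplies it by at least $\psi/\{y(\rho_y(\lambda_c)+1)\}$. Each class size changes by a factor of at most $2y$, so the factors $g$ contribute $\gtrsim y^{-k|\beta|}$. Since $\hat S$ is a maximizer,
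\[
\rho_y(\lambda_c)+1\gtrsim N^{\alpha/2}y^{-k|\beta|-2}\geq N^{2\delta}.
\]

\textit{Step 3. Frequent species are labeled correctly.} Fix $J$ with $\delta J\geq|\beta|+\delta$, and consider the $J$ most frequent species of each class. For some $\eta>0$, with high probability each has $t_l\geq\eta N$ and training count at least $\eta m$. Correct the labels of all their test items, which affects a bounded number of blocks.

Replacing a major block by a block of size $t_l$ multiplies $\mathcal{S}$ by $\gtrsim1$, since no class holds more than $k/\eta$ blocks of size at least $\eta N$. Each removed minor block multiplies it by $\gtrsim N^\delta$. This follows from Step 2 and, for $i$ removed blocks of equal size in one class, from $\rho(\rho-1)\cdots(\rho-i+1)\geq(\rho/i)^i$. The new class sizes lie between $\eta N$ and $kN$. So the factor $g$ of class $c$ changes by $\gtrsim1$ if $\hat S$ has $u_c\geq\eta/k$. If $u_c<\eta/k$, it changes by $\gtrsim N^{-|\beta|}$, but then class $c$ held at least $J$ of the removed minor blocks, and its total contribution is $\gtrsim N^{\delta J-|\beta|}\geq N^\delta$.

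If any minor block is removed, the score therefore grows by a factor $\gtrsim N^\delta$, which is impossible for large $m$. So each of these species has a single block in $\hat S$. That block contains its training items and lies in the correct class.

For the same species, (\ref{marg}) gives $s_c(l)\geq\frac12(1+1/\eta)^{-1}$ in the correct class. In any other class $s_{c'}(l)\leq\psi m^{-\alpha/2}$, by Step 1 applied to the training sample. So $\hat M$ labels them correctly too. Letting $J$ grow completes the proof.
\end{proof}

The theorem covers Pitman--Yor$(\alpha,\theta)$ classes with separate species for every $0<\alpha<1$. Indeed, their law is absolutely continuous with respect to that of frequencies proportional to $\Gamma_j^{-1/\alpha}$, where $\Gamma_j=j+O(j^{2/3})$ are the points of a unit Poisson process \cite{py}. Within the family $0\leq\alpha<1$, the collapse thus occurs only at $\alpha=0$, the case from which the classifiers were derived.

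Note finally that the collapse depends on the form of the score (\ref{sim}), which uses the probability of the sufficient statistic. Suppose that $p_\psi(\lambda)$ is replaced by the probability of one particular partition of the items,
\[
\frac{\prod_{y\in\lambda}\psi\,(y-1)!}{\psi(\psi+1)\cdots(\psi+|\lambda|-1)},
\]
and consider the setting of Theorem \ref{structure}. The product of the denominators is smallest for equal class sizes. Each minor block of species $l$ contributes a factor of at most $\psi/Y_l\leq k\psi/t_l$ relative to the true labeling, and by Lemma \ref{regular}(a) only $O_P(1)$ species have $t_l\leq k\psi$. A maximizer therefore splits only species with $t_l=O_P(1)$. By (\ref{rare}) it misclassifies $O_P(n/m)$ items, for every $\psi$ and every $n$.

\end{document}
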